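\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\mathbb{E}_{i-1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bwt}{\widetilde{\boldsymbol{w}}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
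\newcommand{\bDel}{\boldsymbol{\Delta}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{Sharp mean-square-error bounds for learning\\ over multitask graphs with non-smooth regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the decentralized stochastic proximal strategy of Zgheib, Calatroni, Antonini, and Nassif, in which agents learn distinct parameter vectors coupled by a non-smooth co-regularizer. For step-size $\mu$ and regularization strength $\eta$, the known steady-state mean-square-error bound relative to the regularized optimum is $O(\mu+\eta^2)$. It yields $O(\mu)$ accuracy when $\eta=O(\mu^{1/2})$, a range in which agents that never communicate are equally accurate in order. We prove that the same strategy attains $O(\mu+\eta^6)$ when the gradient noise satisfies a density condition, so that $O(\mu)$ accuracy holds up to $\eta=O(\mu^{1/6})$. The condition is verified for Gaussian least-squares and logistic networks with $\ell_1$-norm or elastic net co-regularization. The analysis does not require bounded subgradients. A three-agent network shows that the order $\mu+\eta^6$ is exact, and that the exact worst-case order without the density condition is $\mu+\eta^2$. In particular, the error need not vanish as $\mu\to0$ with $\eta$ fixed. We finally show that a link-wise proximal step, which uses the same messages, attains $O(\mu)$ for every $\eta$ and every finite convex co-regularizer. For the usual sparsity-promoting penalties, its error bound is uniform over all $\eta\geq0$.
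\end{abstract}

\begin{IEEEkeywords}
Decentralized learning, multitask graph, non-smooth co-regularization, proximal operator, gradient noise, steady-state bias, lower bounds.
\end{IEEEkeywords}

\section{Introduction}
Devices that collect streaming data in different places usually face related, but not identical, inference problems. A single shared model ignores their differences, while isolated training wastes what they have in common. Multitask learning over graphs lies between these options: each agent keeps its own model, and a regularizer ties it to the models of its neighbors~\cite{survey}. Quadratic regularizers suit models that vary gradually over the graph~\cite{smooth}. Non-smooth ones suit models that agree exactly in many entries, or within clusters of agents~\cite{nassif16,jin,hallac}.

Zgheib, Calatroni, Antonini, and Nassif~\cite{zcan} analyze a simple strategy for the non-smooth case. Each agent takes a stochastic gradient step, sends the result to its neighbors, and applies the proximal operator of its own part of the regularizer with the received vectors held fixed. Their main theorem places the iterates within $O(\mu)$ of the regularized optimum in mean square, provided that $\eta=\kappa\mu^\alpha$ with $\alpha\geq\frac12$. In that range, however, the regularized and unregularized optima are themselves within squared distance $O(\mu)$. The guarantee therefore does not tell whether the proximal step moves the network toward the regularized solution.

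In this work, we determine how strong the regularization can be. If the gradient noise has a suitably bounded density, the condition $\alpha\geq\frac12$ can be relaxed to $\alpha\geq\frac16$, and no further. The exponent has the following explanation. The two ends of a link use inconsistent subgradients only when their intermediate estimates lie within $O(\mu\eta)$ of a kink of the regularizer. The noise keeps the fraction of time spent within $O(\mu)$ of a kink at about $\eta$, and a further fraction $\eta$ of those visits falls in the narrower window. Each inconsistency exerts a force of size $\eta$. The bias is thus of order $\eta^3$. We make this argument rigorous for general convex co-regularizers, prove matching lower bounds, and then show how to remove the bias.

\noindent\textbf{Notation.} Boldface marks random quantities, $\col\{\cdot\}$ stacks vectors, and $[x]_m$ is entry $m$ of $x$. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $e_m$ for the $m$-th basis vector, and $t_+=\max\{t,0\}$. Expectation given the history up to time $i-1$ is denoted by $\Ec$.

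\section{Problem formulation and decentralized proximal-based approach}
\subsection{Problem formulation}
Consider a connected undirected graph with $K$ agents and link set $\mathcal{E}$. Agent $k$ has neighbors $\cN_k$, with $k\notin\cN_k$, and a strongly convex cost $J_k:\R^M\to\R$. Each link carries a weight $p_{k\ell}=p_{\ell k}>0$ and a real-valued function $f_{k\ell}(w_k,w_\ell)=f_{\ell k}(w_\ell,w_k)$. For $w=\col\{w_k\}_{k=1}^K$, let
\begin{equation}
J(w)\triangleq\sum_{k=1}^KJ_k(w_k),\qquad
G(w)\triangleq\sum_{\{k,\ell\}\in\mathcal{E}}p_{k\ell}f_{k\ell}(w_k,w_\ell).
\end{equation}
The function $G$, which is $R/2$ in the notation of~\cite{zcan}, is assumed convex. The network seeks
\begin{equation}\label{eq:problem}
w^o_\eta=\col\{w^o_{k,\eta}\}_{k=1}^K\triangleq\arg\min_w\;J(w)+\eta G(w).
\end{equation}
The minimizer of $J$ alone is denoted by $w^o=\col\{w_k^o\}_{k=1}^K$.

\subsection{Decentralized stochastic proximal gradient approach}
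The strategy of~\cite{zcan} is
\begin{subequations}\label{eq:alg}
\begin{align}
\bpsi_{k,i}&=\bw_{k,i-1}-\mu\widehat{\nabla J_k}(\bw_{k,i-1}),\label{eq:self}\\
\bw_{k,i}&=\arg\min_{x\in\R^M}\;\mu\eta\sum_{\ell\in\cN_k}p_{k\ell}f_{k\ell}(x,\bpsi_{\ell,i})+\frac12\|x-\bpsi_{k,i}\|^2,\label{eq:social}
\end{align}
\end{subequations}
where $\widehat{\nabla J_k}$ is computed from the data at time $i$. The gradient noise is $\bs_{k,i}\triangleq\nabla J_k(\bw_{k,i-1})-\widehat{\nabla J_k}(\bw_{k,i-1})$. Dropping the agent index denotes stacking over the network. The error is $\bwt_i\triangleq\bw_i-w^o_\eta$, and we assume $\E\|\bw_0\|^2<\infty$ throughout.

\subsection{Related work and contributions}
Steps of the form~\eqref{eq:social} were studied for quadratic costs in~\cite{nassif16,jin}, with the error measured from $w^o$. The closest result to ours is~\cite[Theorem~1]{zcan}, which measures it from $w^o_\eta$. Under Assumptions~\ref{as:cost} and~\ref{as:noise} below and uniformly bounded subgradients, it gives $\limsup_i\E\|\bwt_i\|^2=O(\mu+\eta^2)$. We know of no sharper bound for~\eqref{eq:alg}, and of no lower bound.

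Problem~\eqref{eq:problem} can also be solved by other algorithms. ADMM and primal-dual methods~\cite{hallac,salim,smpm} handle general convex regularizers by maintaining dual variables. Among primal methods, the proximal average~\cite{yu,zhong} combines the proximal operators of the separate terms, and BlockProx~\cite{lin} lets each agent sample one term. With exact gradients and strongly convex costs, BlockProx converges linearly to a neighborhood of the solution. Last-iterate rates for such sampled steps with convex costs appear in~\cite{vaidyan}. They require Lipschitz regularizers and contain the squared Lipschitz constant, which here grows as $\eta^2$. None of these analyses applies to~\eqref{eq:alg}. Our contributions are the following.
\begin{itemize}
\item First, for the unmodified strategy~\eqref{eq:alg}, we extend the $O(\mu+\eta^2)$ bound to regularizers with unbounded subgradients, such as the elastic net. Under a density condition on the noise, we improve it to $O(\mu+\eta^6)$ (Theorem~\ref{th:main}).
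\item Second, we show that both bounds are attained up to constants (Theorem~\ref{th:lower}). Thus the exponent $6$ is optimal, and it cannot be reached without an added condition.
\item Finally, we remove the restriction on $\eta$ by using a locally weighted proximal average (Theorem~\ref{th:link}). Solving~\eqref{eq:problem} at fixed $\eta$ by another method is not new in itself. The point is a last-iterate bound that needs no Lipschitz condition and no dual variables, and that is uniform in $\eta$.
\end{itemize}
The proof of Theorem~\ref{th:main} adapts three classical ideas: measuring time near a kink by the growth of a convex function, as in Tanaka's formula~\cite[Ch.~VI]{revuz}; smoothing by convolution~\cite{duchi}; and perturbing a Lyapunov function~\cite{kushner}. The first part of Theorem~\ref{th:lower} reflects the known stalling of coordinate-wise methods on fused penalties~\cite{friedman}.

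\section{Network mean-square-error stability}
The first two assumptions are those of~\cite{zcan}, stated with network-wide constants.

\begin{assumption}[Individual costs]\label{as:cost}
Each $J_k$ is twice differentiable, and $\nu I_M\leq\nabla^2J_k\leq\delta I_M$ for some $0<\nu\leq\delta$.
\end{assumption}

\begin{assumption}[Gradient noise]\label{as:noise}
For all $i\geq1$, we have $\Ec\bs_i=0$ and $\Ec\|\bs_i\|^2\leq\beta_s^2\|\bw_{i-1}\|^2+\sigma_s^2$.
\end{assumption}

\begin{assumption}[Co-regularizers]\label{as:reg}
The regularizer has the form
\begin{equation}\label{eq:decomp}
G(w)=G_0(w)+\sum_{j=1}^n\varphi_j(B_jw),
\end{equation}
where $G_0$ is convex with Lipschitz gradient, $B_j\in\R^{d_j\times KM}$, and each $\varphi_j:\R^{d_j}\to\R$ is convex and Lipschitz.
\end{assumption}

The bounded-subgradient condition of~\cite{zcan} makes $G$ Lipschitz in every block, and hence Lipschitz. It is therefore the special case $G_0=0$, $n=1$, $B_1=I_{KM}$.

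The last assumption is used only for the sharper bound. Let $q_d(z)\triangleq c_d(1+\|z\|^2)^{-(d+1)/2}$ be the Cauchy probability density on $\R^d$, where $c_d$ is the normalizing constant.

\begin{assumption}[Noise density]\label{as:density}
There exist $r_0,\Gamma>0$, independent of $\mu$ and $\eta$, with the following property. For all $i$ and $j$, on the event $\|\bw_{i-1}-w^o\|\leq r_0$, the conditional law of $B_j\bs_i$ given the past has a density bounded by $\Gamma q_{d_j}$.
\end{assumption}

Additive Gaussian noise with a fixed nonsingular covariance satisfies this condition for every regularizer allowed in~\cite{zcan}. Appendix~\ref{app:examples} verifies it for the state-dependent noise of mean-square-error (MSE) and logistic networks with $\ell_1$-norm or elastic net co-regularization. This includes the Gaussian MSE model with which~\cite{zcan} illustrates its theorem.

We need one fact about convex functions, proved in Appendix~\ref{app:lemma}. It bounds the average oscillation of a subdifferential by the gap in Jensen's inequality for a smoothed function.

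\begin{lemma}[Subgradient oscillation]\label{le:osc}
Let $\varphi:\R^d\to\R$ be convex and Lipschitz, and let $\mu,r>0$. Define
\begin{align}
\Omega_r(x)&\triangleq\frac1r\sum_{m=1}^d\Big[\varphi(x+2\sqrt d\,re_m)+\varphi(x-2\sqrt d\,re_m)-2\varphi(x)\Big],\\
\Phi(x)&\triangleq\int[\varphi(x+\mu z)-\varphi(\mu z)]\,q_d(z)\,dz.
\end{align}
Then $\Phi$ is convex, any Lipschitz constant of $\varphi$ is also one of $\Phi$, and the following hold.
\begin{enumerate}
\item[(a)] If $\|x'-x\|\leq r$, $u\in\partial\varphi(x)$, and $u'\in\partial\varphi(x')$, then $\|u'-u\|\leq\Omega_r(x)$.
\item[(b)] If $\bzeta$ has mean zero and a density bounded by $\Gamma q_d$, then for all $x\in\R^d$ and $0<\epsilon\leq1$,
\begin{equation}
\E\,\Omega_{\mu\epsilon}(x+\mu\bzeta)\leq C_{d,\Gamma}\,\frac{\epsilon}{\mu}\,\big[\E\,\Phi(x+\mu\bzeta)-\Phi(x)\big],
\end{equation}
where $C_{d,\Gamma}$ depends only on $d$ and $\Gamma$.
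\end{enumerate}
\end{lemma}

\begin{theorem}[Network mean-square-error stability]\label{th:main}
Under Assumptions~\ref{as:cost}--\ref{as:reg}, there exist $\mu_0,\eta_0,C>0$ such that strategy~\eqref{eq:alg} satisfies
\begin{equation}\label{eq:bound2}
\E\|\bwt_i\|^2\leq(1-\mu\nu)^i\,\E\|\bwt_0\|^2+C(\mu+\eta^2)
\end{equation}
for all $0<\mu\leq\mu_0$, $0<\eta\leq\eta_0$, and $i\geq0$. If Assumption~\ref{as:density} also holds, the constants can be chosen so that
\begin{equation}\label{eq:bound6}
\boxed{\;\E\|\bwt_i\|^2\leq3(1-\mu\nu)^i\,\E\|\bwt_0\|^2+C(\mu+\eta^6).\;}
\end{equation}
The constants depend only on $J$, the decomposition~\eqref{eq:decomp}, and the constants in the assumptions. In particular, under Assumptions~\ref{as:cost}--\ref{as:density} and for any fixed $\kappa>0$,
\begin{equation}
\limsup_{i\to\infty}\E\|\bwt_i\|^2=O(\mu)\qquad\text{whenever }\eta=\kappa\mu^\alpha\text{ with }\alpha\geq\tfrac16.
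\end{equation}
\end{theorem}

\begin{proof}
We take $\mu\leq\min\{1,1/\delta\}$ and $\eta\leq1$, and we decrease $\mu_0,\eta_0$ finitely many times. The letter $C$ denotes a constant with the stated dependence that may change between lines, while $C_1$ and $C_2$ are fixed. We use the subdifferential sum and chain rules for finite convex functions~\cite[Theorems~23.8 and~23.9]{rock}. Fix $i\geq1$ and abbreviate
\[
\bx=\bwt_{i-1},\qquad\by=\bpsi_i-w^o_\eta,\qquad\bh=\bw_i-\bw_{i-1},\qquad\bar{\bpsi}=\bw_{i-1}-\mu\nabla J(\bw_{i-1}),
\]
so that $\bpsi_i=\bar{\bpsi}+\mu\bs_i$.

\emph{Step 1: Size of the increments.} Optimality in~\eqref{eq:problem} gives $\nabla J(w^o_\eta)=-\eta g^o$ for some $g^o\in\partial G(w^o_\eta)$. Fix $\bar g\in\partial G(w^o)$. Strong convexity of $J$ and monotonicity of $\partial G$ give
\[
\nu\|w^o_\eta-w^o\|^2\leq-\eta(g^o)^\top(w^o_\eta-w^o)\leq-\eta\bar g^\top(w^o_\eta-w^o),
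\]
and therefore
\begin{equation}\label{eq:shift}
\|w^o_\eta-w^o\|\leq\eta\|\bar g\|/\nu.
\end{equation}
By Assumption~\ref{as:reg}, every $g\in\partial G(w)$ then satisfies $\|g\|\leq C_1(1+\|w-w^o_\eta\|)$ for some $C_1>0$. In particular, $\|g^o\|\leq C_1$. Assumptions~\ref{as:cost} and~\ref{as:noise} now yield
\begin{equation}\label{eq:grad}
\|\nabla J(\bw_{i-1})\|\leq C(\eta+\|\bx\|),\qquad\Ec\|\bs_i\|^2\leq C(1+\|\bx\|^2).
\end{equation}

Let $\bpsi^{(k)}$ be $\bpsi_i$ with block $k$ replaced by $\bw_{k,i}$. The terms of $G$ that are absent from~\eqref{eq:social} do not involve block $k$. Hence
\begin{equation}
\bw_i=\bpsi_i-\mu\eta\bv,\qquad\bv=\col\{\bv_k\},\qquad\bv_k\in\partial_{w_k}G(\bpsi^{(k)}).
\end{equation}
Choose any $\bg=\nabla G_0(\bpsi_i)+\sum_jB_j^\top\bu_j$ with $\bu_j\in\partial\varphi_j(B_j\bpsi_i)$, so that $\bg\in\partial G(\bpsi_i)$. Monotonicity in block $k$ gives $(\bv_k-\bg_k)^\top(-\mu\eta\bv_k)\geq0$, whence $\|\bv_k\|\leq\|\bg_k\|$. Thus
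\begin{equation}\label{eq:v}
\|\bv\|\leq\|\bg\|\leq C_1(1+\|\by\|).
\end{equation}
Since $\by-\bx=-\mu\nabla J(\bw_{i-1})+\mu\bs_i$ and $\bh=\by-\bx-\mu\eta\bv$, relations~\eqref{eq:grad} and~\eqref{eq:v} imply
\begin{gather}
\Ec\|\by\|^2\leq C(\|\bx\|^2+\mu^2),\qquad\Ec\|\by-\bx\|^2+\Ec\|\bh\|^2\leq C\mu^2(1+\|\bx\|^2),\label{eq:second}\\
\|\Ec\bh\|\leq\|\bar{\bpsi}-\bw_{i-1}\|+\Ec\|\bw_i-\bpsi_i\|\leq C\mu(\eta+\|\bx\|).\label{eq:first}
\end{gather}

\emph{Step 2: Mismatch between the subgradients.} The vector $\bv$ need not be a subgradient of $G$ at any point, so we compare it with $\bg$. Set $\epsilon=2C_1\eta\max\{1,\|B_1\|,\ldots,\|B_n\|\}$ and take $\eta_0$ small enough that $\epsilon\leq1$. Let $\Omega_{j,r}$ and $\Phi_j$ be the functions that Lemma~\ref{le:osc} associates with $\varphi_j$, and define
\begin{equation}
\bom\triangleq\min\Big\{1,\sum_{j=1}^n\Omega_{j,\mu\epsilon}(B_j\bpsi_i)\Big\}.
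\end{equation}
We claim that
\begin{equation}\label{eq:mismatch}
\|\bv-\bg\|\leq C(\bom+\mu+\|\by\|).
\end{equation}
If $\|\by\|>1$, this follows from~\eqref{eq:v}. Otherwise, $\|\bpsi^{(k)}-\bpsi_i\|\leq2C_1\mu\eta$, and so $\|B_j\bpsi^{(k)}-B_j\bpsi_i\|\leq\mu\epsilon$. The vector $\bv_k$ is block $k$ of $\nabla G_0(\bpsi^{(k)})+\sum_jB_j^\top\bu_j^{(k)}$ for some $\bu_j^{(k)}\in\partial\varphi_j(B_j\bpsi^{(k)})$. Consequently,
\[
\|\bv_k-\bg_k\|\leq C\mu+C\sum_j\|\bu_j^{(k)}-\bu_j\|.
\]
Each summand is bounded by a constant, because $\varphi_j$ is Lipschitz. It is also bounded by $\Omega_{j,\mu\epsilon}(B_j\bpsi_i)$, by Lemma~\ref{le:osc}(a). The sum is thus at most $C\bom$, which proves~\eqref{eq:mismatch}.

\emph{Step 3: Error recursion.} Monotonicity gives $\bg^\top\by\geq(g^o)^\top\by$. Expanding $\|\bwt_i\|^2=\|\by-\mu\eta\bv\|^2$, we obtain
\begin{align}
\|\bwt_i\|^2&\leq\|\by-\mu\eta g^o\|^2+2\mu\eta\|\bv-\bg\|\|\by\|+\mu^2\eta^2\|\bv\|^2\notag\\
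&\overset{\text{(a)}}\leq\|\by+\mu\nabla J(w^o_\eta)\|^2+C\mu\eta\big(\bom\|\bx\|+\|\by-\bx\|+\|\by\|^2\big)+C\mu^2(1+\|\by\|^2),\label{eq:path}
\end{align}
where (a) uses~\eqref{eq:v}, \eqref{eq:mismatch}, and $\bom\leq1$. Now
\[
\by+\mu\nabla J(w^o_\eta)=\bx-\mu[\nabla J(\bw_{i-1})-\nabla J(w^o_\eta)]+\mu\bs_i,
\]
and the map $w\mapsto w-\mu\nabla J(w)$ is $(1-\mu\nu)$-Lipschitz for $\mu\leq1/\delta$. Therefore
\begin{equation}\label{eq:forward}
\Ec\|\by+\mu\nabla J(w^o_\eta)\|^2\leq(1-\mu\nu)^2\|\bx\|^2+\mu^2\Ec\|\bs_i\|^2.
\end{equation}
Taking expectations in~\eqref{eq:path} and using~\eqref{eq:grad} and~\eqref{eq:second} gives
\begin{equation}\label{eq:energy}
\Ec\|\bwt_i\|^2\leq\big[1-2\mu\nu+C\mu(\mu+\eta)\big]\|\bx\|^2+C\mu^2+C\mu\eta\|\bx\|\,\Ec\bom.
\end{equation}
Use $\bom\leq1$, bound the last term by $\frac12\mu\nu\|\bx\|^2+C\mu\eta^2$, and take $\mu_0+\eta_0$ small. The right-hand side is then at most $(1-\mu\nu)\|\bx\|^2+C\mu(\mu+\eta^2)$. Iterating proves~\eqref{eq:bound2}.

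\emph{Step 4: From the mismatch to a Jensen gap.} From here on, Assumption~\ref{as:density} is in force. Define
\begin{equation}
\Psi(w)\triangleq\sum_{j=1}^n\big[\Phi_j(B_jw)-\Phi_j(B_jw^o_\eta)\big],\qquad\bDel\triangleq\Ec\Psi(\bpsi_i)-\Psi(\bar{\bpsi}).
\end{equation}
The function $\Psi$ is convex, so $\bDel\geq0$. It vanishes at $w^o_\eta$ and has a Lipschitz constant $L$ that does not depend on $\mu$ or $\eta$.

By~\eqref{eq:shift}, we may assume $\|w^o_\eta-w^o\|\leq r_0/2$. If $\|\bx\|\leq r_0/2$, apply Lemma~\ref{le:osc}(b) conditionally, at the point $B_j\bar{\bpsi}$ with $\bzeta=B_j\bs_i$. Summing over $j$ gives $\Ec\bom\leq C\eta\bDel/\mu$. If $\|\bx\|>r_0/2$, then $\Ec\bom\leq1\leq2\|\bx\|/r_0$. In both cases, \eqref{eq:energy} becomes
\begin{equation}\label{eq:energy2}
\Ec\|\bwt_i\|^2\leq\big[1-2\mu\nu+C\mu(\mu+\eta)\big]\|\bx\|^2+C\mu^2+C_2\eta^2\|\bx\|\bDel.
\end{equation}

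\emph{Step 5: Telescoping the Jensen gap.} Let $\bTh_i\triangleq\|\bwt_i\|\Psi(\bw_i)$, and note that $|\bTh_i|\leq L\|\bwt_i\|^2$. Since $\bwt_i=\bx+\bh$,
\begin{align}
\bTh_i-\bTh_{i-1}={}&\|\bx\|\big[\Psi(\bw_i)-\Psi(\bw_{i-1})\big]+\Psi(\bw_{i-1})\big[\|\bx+\bh\|-\|\bx\|\big]\notag\\
&+\big[\|\bx+\bh\|-\|\bx\|\big]\big[\Psi(\bw_i)-\Psi(\bw_{i-1})\big].
\end{align}
We bound the conditional mean of each of the three terms from below. For the first, the Lipschitz property and~\eqref{eq:first} give
\[
\Ec\Psi(\bw_i)-\Psi(\bw_{i-1})\geq\bDel-L\,\Ec\|\bw_i-\bpsi_i\|-L\|\bar{\bpsi}-\bw_{i-1}\|\geq\bDel-C\mu(\eta+\|\bx\|).
\]
The second term vanishes if $\bx=0$. Otherwise, convexity of the norm and the inequality $2\|\bx\|\|\bx+\bh\|\leq\|\bx\|^2+\|\bx+\bh\|^2$ show that
\[
0\leq\|\bx+\bh\|-\|\bx\|-\frac{\bx^\top\bh}{\|\bx\|}\leq\frac{\|\bh\|^2}{2\|\bx\|}.
\]
As $|\Psi(\bw_{i-1})|\leq L\|\bx\|$, the second term has conditional mean at least $-L\|\bx\|\|\Ec\bh\|-\frac L2\Ec\|\bh\|^2$. The third term is at least $-L\|\bh\|^2$. Combining these bounds with~\eqref{eq:second} and~\eqref{eq:first}, we find
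\begin{equation}\label{eq:tanaka}
\|\bx\|\bDel\leq\Ec\bTh_i-\bTh_{i-1}+C\mu\big(\eta\|\bx\|+\|\bx\|^2+\mu\big).
\end{equation}

Finally, let $\bV_i\triangleq\|\bwt_i\|^2-C_2\eta^2\bTh_i$. If $C_2L\eta_0^2\leq\frac12$, then
\begin{equation}\label{eq:equiv}
\tfrac12\|\bwt_i\|^2\leq\bV_i\leq\tfrac32\|\bwt_i\|^2.
\end{equation}
Substituting~\eqref{eq:tanaka} into~\eqref{eq:energy2} gives
\begin{align}
\Ec\bV_i&\leq\bV_{i-1}-\mu\big[2\nu-C(\mu+\eta)\big]\|\bx\|^2+C\mu\eta^3\|\bx\|+C\mu^2\notag\\
&\overset{\text{(a)}}\leq\bV_{i-1}-\tfrac32\mu\nu\|\bx\|^2+C\mu(\mu+\eta^6)\notag\\
&\overset{\eqref{eq:equiv}}\leq(1-\mu\nu)\bV_{i-1}+C\mu(\mu+\eta^6).
\end{align}
In (a), we required $C(\mu_0+\eta_0)\leq\nu/4$ and bounded the term linear in $\|\bx\|$ by $\frac14\mu\nu\|\bx\|^2+C\mu\eta^6$. Taking expectations, iterating, and applying~\eqref{eq:equiv} at times $0$ and $i$ proves~\eqref{eq:bound6}.
\end{proof}

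\section{Tightness of the mean-square-error bounds}
A single small network shows that neither order in Theorem~\ref{th:main} can be improved.

\begin{example}[Three-agent network]\label{ex:triangle}
Let $K=3$ and $M=1$. Link all pairs of agents, with $p_{k\ell}=1$ and $f_{k\ell}=|w_k-w_\ell|$. Let $J_k(w_k)=\frac12(w_k-w^o_k)^2$ with $w^o=\col\{0,0,4\}$, and start from $\bw_0=w^o$. For $0<\eta\leq\frac14$, the solution of~\eqref{eq:problem} is
\begin{equation}
w^o_\eta=\col\{\eta,\eta,4-2\eta\},
\end{equation}
as is seen by choosing the zero subgradient on link $\{1,2\}$.
\end{example}

\begin{theorem}[Matching lower bounds]\label{th:lower}
Run strategy~\eqref{eq:alg} on Example~\ref{ex:triangle} with $0<\mu\leq1$ and $0<\eta\leq\frac14$.
\begin{enumerate}
\item[(i)] Suppose that $\bs_{1,i}=\bs_{2,i}=0$ and that the $\bs_{3,i}$ are independent and uniform on $[-1,1]$. Then Assumptions~\ref{as:cost}--\ref{as:reg} hold, and
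\[
\limsup_{i\to\infty}\E\|\bwt_i\|^2\geq\frac\mu6+2\eta^2.
\]
\item[(ii)] Suppose that all the $\bs_{k,i}$ are independent and uniform on $[-1,1]$. Then Assumptions~\ref{as:cost}--\ref{as:density} hold, and
\[
\limsup_{i\to\infty}\E\|\bwt_i\|^2\geq\frac\mu6+2\eta^6.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Assumptions~\ref{as:cost}--\ref{as:reg} are immediate with $n=1$ and $B_1=I_3$. In case (ii), $\bs_i$ has a bounded density with compact support, so Assumption~\ref{as:density} holds as well.

We first make the recursion explicit. If $|\bw_{k,i-1}-w^o_k|\leq\frac32$, then $|\bpsi_{k,i}-w^o_k|\leq\frac32(1-\mu)+\mu=\frac32-\frac\mu2$. Step~\eqref{eq:social} moves each agent by at most $2\mu\eta\leq\frac\mu2$. By induction, $\bw_{k,i}$ and $\bpsi_{k,i}$ always stay within $\frac32$ of $w^o_k$. Hence all values at agent 3 exceed all values at agents 1 and 2.

It follows that $\bw_{3,i}=\bpsi_{3,i}-2\mu\eta$, or equivalently $\bwt_{3,i}=(1-\mu)\bwt_{3,i-1}+\mu\bs_{3,i}$. Thus
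\begin{equation}\label{eq:third}
\lim_{i\to\infty}\E\,\bwt_{3,i}^2=\frac{\mu}{3(2-\mu)}\geq\frac\mu6.
\end{equation}
For $\{k,\ell\}=\{1,2\}$, the optimality condition of~\eqref{eq:social} reads $\bw_{k,i}=\bpsi_{k,i}+\mu\eta(1-u)$, where $u$ is a subgradient of $|\cdot|$ at $\bw_{k,i}-\bpsi_{\ell,i}$. Set $\bz_i\triangleq(\bpsi_{1,i}-\bpsi_{2,i})/\mu$. The agent with the larger intermediate estimate meets this condition by not moving. The other meets it by moving up by $\mu\min\{|\bz_i|,2\eta\}$. Since the minimizers are unique,
\begin{align}
\bw_{1,i}+\bw_{2,i}&=\bpsi_{1,i}+\bpsi_{2,i}+2\mu\eta-\mu(2\eta-|\bz_i|)_+,\label{eq:sum}\\
|\bw_{1,i}-\bw_{2,i}|&=\mu\big[|\bz_i|-2\eta+(2\eta-|\bz_i|)_+\big].\label{eq:diff}
\end{align}
In case (i), we get $\bw_{1,i}=\bw_{2,i}=0$ for all $i$. These two agents contribute $2\eta^2$ to the error, and the claim follows from~\eqref{eq:third}.

In case (ii), define
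\[
b_i\triangleq\E(2\eta-|\bz_i|)_+,\qquad m_i\triangleq\E(\bwt_{1,i}+\bwt_{2,i}),\qquad\blam_i\triangleq\frac{1-\mu}{\mu}(\bw_{1,i}-\bw_{2,i}).
\]
Equation~\eqref{eq:sum} gives
\begin{equation}\label{eq:mean}
m_i=(1-\mu)m_{i-1}-\mu b_i.
\end{equation}
Moreover, $\bz_i=\blam_{i-1}+\bzeta_i$, where $\bzeta_i=\bs_{1,i}-\bs_{2,i}$ is independent of the past and has density $\pi(z)=\frac14(2-|z|)_+$. For every real $\lambda$, we have
\begin{gather}
\E|\lambda+\bzeta_i|-|\lambda|=2\,\E(\bzeta_i-|\lambda|)_+=\tfrac1{12}(2-|\lambda|)_+^3\leq\tfrac43\pi(\lambda),\label{eq:tri1}\\
\E(2\eta-|\lambda+\bzeta_i|)_+=\int_{-2\eta}^{2\eta}(2\eta-|t|)\,\pi(t-\lambda)\,dt\geq2\eta^2\pi(\lambda).\label{eq:tri2}
\end{gather}
To check the inequality in~\eqref{eq:tri2}, assume $\lambda\geq0$ by symmetry. If $\lambda\geq\eta$, then $\pi(t-\lambda)\geq\pi(\lambda)$ on $[0,2\eta]$, where the weight $2\eta-|t|$ integrates to $2\eta^2$. If $\lambda<\eta$, then $\pi(t-\lambda)\geq\frac14\geq\frac12\pi(\lambda)$ on $[-2\eta,2\eta]$, where the weight integrates to $4\eta^2$.

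Combining~\eqref{eq:diff}, \eqref{eq:tri1}, and~\eqref{eq:tri2}, and using $3\eta^2\leq1$, we obtain
\begin{equation}
\E|\blam_i|\leq\E|\bz_i|-2\eta+b_i\leq\E|\blam_{i-1}|+\frac{2b_i}{3\eta^2}-2\eta+b_i\leq\E|\blam_{i-1}|+\frac{b_i}{\eta^2}-2\eta.
\end{equation}
Since $\blam_0=0$, summation gives $\frac1N\sum_{i=1}^Nb_i\geq2\eta^3$ for every $N$. By~\eqref{eq:mean},
\[
\frac1N\sum_{i=1}^Nm_{i-1}\leq\frac{m_0-m_N}{\mu N}-2\eta^3.
\]
The sequence $m_i$ is bounded, so $\limsup_i|m_i|\geq2\eta^3$. Finally, $\E(\bwt_{1,i}^2+\bwt_{2,i}^2)\geq m_i^2/2$, and adding~\eqref{eq:third} completes the proof.
\end{proof}

For $\eta=\kappa\mu^\alpha$ with $\alpha>0$, the worst-case steady-state error thus has exact order $\mu^{\min\{1,6\alpha\}}$ with Assumption~\ref{as:density}, and $\mu^{\min\{1,2\alpha\}}$ without it. In Example~\ref{ex:triangle}, $\|w^o_\eta-w^o\|^2=6\eta^2$. So in case (ii) with $\frac16\leq\alpha<\frac12$, non-cooperating agents incur an error of order $\mu^{2\alpha}\gg\mu$ relative to $w^o_\eta$, whereas strategy~\eqref{eq:alg} attains $O(\mu)$.

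\section{Link-wise proximal approach for arbitrary regularization strength}
By Theorem~\ref{th:lower}, going beyond $\alpha=\frac16$ requires a different social step. We now let both ends of each link solve the same proximal problem. Choose weights $a_{k\ell}=a_{\ell k}>0$ with $\sum_{\ell\in\cN_k}a_{k\ell}\leq1$, for instance $a_{k\ell}=1/\max\{|\cN_k|,|\cN_\ell|\}$. Keep~\eqref{eq:self}, and replace~\eqref{eq:social} by
\begin{subequations}\label{eq:link}
\begin{align}
\col\{\bz_{k\ell,i},\bz_{\ell k,i}\}&=\prox_{(\mu\eta p_{k\ell}/a_{k\ell})f_{k\ell}}\big(\col\{\bpsi_{k,i},\bpsi_{\ell,i}\}\big),\\
\bw_{k,i}&=\Big(1-\sum_{\ell\in\cN_k}a_{k\ell}\Big)\bpsi_{k,i}+\sum_{\ell\in\cN_k}a_{k\ell}\bz_{k\ell,i},\label{eq:combine}
\end{align}
\end{subequations}
where $\prox_f(v)\triangleq\arg\min_xf(x)+\frac12\|x-v\|^2$. This is the proximal average~\cite{yu,zhong} with local weights, and it can be viewed as an averaged form of the sampled step in~\cite{lin}. As in~\eqref{eq:alg}, agent $k$ only needs the vectors $\bpsi_{\ell,i}$ of its neighbors. For the $\ell_1$-norm, the step reduces to
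\[
\bw_{k,i}=\bpsi_{k,i}-\sum_{\ell\in\cN_k}\clip\Big(\frac{a_{k\ell}}2(\bpsi_{k,i}-\bpsi_{\ell,i}),\,\mu\eta p_{k\ell}\Big),
\]
where $\clip(x,t)$ truncates each entry of $x$ to $[-t,t]$.

Suppose that each $f_{k\ell}$ is convex. Optimality in~\eqref{eq:problem} is then equivalent to the existence of vectors $u_{k\ell}\in\R^M$ such that
\begin{equation}\label{eq:kkt}
\col\{u_{k\ell},u_{\ell k}\}\in\eta p_{k\ell}\,\partial f_{k\ell}(w^o_{k,\eta},w^o_{\ell,\eta}),\qquad\sum_{\ell\in\cN_k}u_{k\ell}=-\nabla J_k(w^o_{k,\eta}).
\end{equation}
Let $D_\eta$ be the minimum of $\sum_k\sum_{\ell\in\cN_k}\|u_{k\ell}\|^2/a_{k\ell}$ over all such families.

\begin{theorem}[Stability for every regularization strength]\label{th:link}
Let Assumptions~\ref{as:cost} and~\ref{as:noise} hold, let each $f_{k\ell}:\R^{2M}\to\R$ be convex, and let
\[
0<\mu\leq\min\Big\{\frac1\delta,\frac{\nu}{\nu^2+2\beta_s^2}\Big\}.
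\]
For every $\eta\geq0$, the strategy given by~\eqref{eq:self} and~\eqref{eq:link} satisfies
\begin{equation}\label{eq:linkbound}
\E\|\bwt_i\|^2\leq(1-\mu\nu)^i\,\E\|\bwt_0\|^2+\frac\mu\nu\big(\sigma_s^2+2\beta_s^2\|w^o_\eta\|^2+D_\eta\big).
\end{equation}
The coefficient of $\mu$ is bounded on bounded sets of $\eta$. It is bounded over all $\eta\geq0$ if, for some $c>0$ and on every link,
\begin{equation}\label{eq:kink}
f_{k\ell}(x,x)=0\quad\text{and}\quad f_{k\ell}(x,y)\geq c\|x-y\|\qquad\text{for all }x,y.
\end{equation}
Condition~\eqref{eq:kink} holds for every norm of $x-y$ and for the elastic net.
\end{theorem}

\begin{proof}
Take a family attaining $D_\eta$, and let $\by=\bpsi_i-w^o_\eta$. As is standard for stochastic proximal point methods (see, e.g.,~\cite{khaled}), we write the solution as a proximal point. By~\eqref{eq:kkt}, the proximal operator in~\eqref{eq:link} maps $\col\{w^o_{k,\eta},w^o_{\ell,\eta}\}+\frac{\mu}{a_{k\ell}}\col\{u_{k\ell},u_{\ell k}\}$ to $\col\{w^o_{k,\eta},w^o_{\ell,\eta}\}$. Since it is non-expansive,
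\[
\|\bz_{k\ell,i}-w^o_{k,\eta}\|^2+\|\bz_{\ell k,i}-w^o_{\ell,\eta}\|^2\leq\Big\|\by_k-\frac{\mu u_{k\ell}}{a_{k\ell}}\Big\|^2+\Big\|\by_\ell-\frac{\mu u_{\ell k}}{a_{k\ell}}\Big\|^2.
\]
Apply Jensen's inequality to~\eqref{eq:combine}, sum over $k$, and use this bound on each link. We obtain
\begin{equation}
\|\bwt_i\|^2\leq\|\by\|^2-2\mu\sum_k\by_k^\top\sum_{\ell\in\cN_k}u_{k\ell}+\mu^2D_\eta\overset{\eqref{eq:kkt}}\leq\|\by+\mu\nabla J(w^o_\eta)\|^2+\mu^2D_\eta.
\end{equation}
Inequality~\eqref{eq:forward} involves only step~\eqref{eq:self} and holds for every $\eta$. Together with Assumption~\ref{as:noise}, it gives
\[
\Ec\|\bwt_i\|^2\leq\big[(1-\mu\nu)^2+2\mu^2\beta_s^2\big]\|\bwt_{i-1}\|^2+\mu^2\big(\sigma_s^2+2\beta_s^2\|w^o_\eta\|^2+D_\eta\big).
\]
The bracket is at most $1-\mu\nu$, and~\eqref{eq:linkbound} follows by iteration.

Inequality~\eqref{eq:shift} also holds for every $\eta$, and finite convex functions have bounded subgradients on bounded sets. Hence $w^o_\eta$ and $D_\eta$ are bounded when $\eta$ is bounded.

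Now assume~\eqref{eq:kink}, and let $\bar w\in\R^M$ minimize $\sum_kJ_k$. Because $\sum_k\nabla J_k(\bar w)=0$, routing along a spanning tree produces vectors $\bar u_{k\ell}=-\bar u_{\ell k}$ with $\sum_{\ell\in\cN_k}\bar u_{k\ell}=-\nabla J_k(\bar w)$. Let $\bar\eta$ be the maximum of $\|\bar u_{k\ell}\|/(cp_{k\ell})$ over the links. For $\eta\geq\bar\eta$ and all $x,y$,
\[
\eta p_{k\ell}\big[f_{k\ell}(x,y)-f_{k\ell}(\bar w,\bar w)\big]\geq\bar u_{k\ell}^\top(x-y)=\bar u_{k\ell}^\top(x-\bar w)+\bar u_{\ell k}^\top(y-\bar w).
\]
Thus~\eqref{eq:kkt} holds with $w^o_{k,\eta}=\bar w$ and $u_{k\ell}=\bar u_{k\ell}$, neither of which depends on $\eta$. This bounds $w^o_\eta$ and $D_\eta$ on $[\bar\eta,\infty)$.
\end{proof}

\section{Conclusion}
We determined the worst-case steady-state accuracy of the proximal multitask strategy of~\cite{zcan} for small $\mu$ and $\eta$. Its order is $\mu+\eta^2$ under moment conditions on the gradient noise, and $\mu+\eta^6$ when the noise also satisfies a density condition. In the second case, $O(\mu)$ accuracy extends from $\eta=O(\mu^{1/2})$ to $\eta=O(\mu^{1/6})$, and this range is optimal. A link-wise proximal step with the same communication removes the restriction on $\eta$. The bounds are sharp in $\mu$ and $\eta$; we have not optimized their dependence on the dimension or the network size. Non-convex penalties, such as the $\ell_0$-norm, remain outside the analysis.

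\appendices
\section{Proof of Lemma~\ref{le:osc}}\label{app:lemma}
The integrand defining $\Phi$ is dominated by a multiple of $\|x\|q_d(z)$, so $\Phi$ is finite. Convexity and the Lipschitz bound are preserved by averaging.

\emph{Part (a).} The function $\chi(z)\triangleq\varphi(x+z)-\varphi(x)-u^\top z$ is convex and nonnegative. The ball of radius $2r$ about the origin lies in the convex hull of the points $\pm2\sqrt d\,re_m$. On that ball, $\chi$ is therefore at most the sum of its values at these points, which equals $r\Omega_r(x)$. Since $u'-u\in\partial\chi(x'-x)$, every unit vector $a$ satisfies
\[
r\Omega_r(x)\geq\chi(x'-x+ra)\geq\chi(x'-x)+r(u'-u)^\top a\geq r(u'-u)^\top a.
\]
Maximizing over $a$ proves (a).

\emph{Part (b).} We have $\|\nabla\log q_d(z)\|=(d+1)\|z\|/(1+\|z\|^2)\leq d$, and hence
\begin{equation}\label{eq:ratio}
e^{-d\|h\|}q_d(z)\leq q_d(z-h)\leq e^{d\|h\|}q_d(z).
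\end{equation}
The gradient $\nabla\varphi$ exists almost everywhere and is bounded. By dominated convergence,
\[
\nabla\Phi(x)=\mu^{-d}\int\nabla\varphi(t)\,q_d\big((t-x)/\mu\big)\,dt.
\]
The bound $\|\nabla q_d\|\leq d\,q_d$ and~\eqref{eq:ratio} allow one more differentiation under the integral, so $\Phi$ is twice continuously differentiable.

Write $S_a\varphi(x)\triangleq\varphi(x+a)+\varphi(x-a)-2\varphi(x)$, which is nonnegative. A change of variables gives
\begin{equation}\label{eq:Sa}
S_a\Phi(x+\mu h)=\int S_a\varphi(x+\mu z)\,q_d(z-h)\,dz.
\end{equation}
By~\eqref{eq:ratio}, this lies between $e^{-d\|h\|}S_a\Phi(x)$ and $e^{d\|h\|}S_a\Phi(x)$. Divide by $\|a\|^2$ and let $a\to0$ along a fixed direction. With $H\triangleq\nabla^2\Phi(x)\geq0$, we get
\begin{equation}\label{eq:harnack}
e^{-d\|h\|}H\leq\nabla^2\Phi(x+\mu h)\leq e^{d\|h\|}H\qquad\text{for all }h.
\end{equation}

Let $t=2\sqrt d\,\mu\epsilon$. The density bound, \eqref{eq:Sa} with $h=0$, and~\eqref{eq:harnack} give
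\begin{equation}\label{eq:upper}
\E\,\Omega_{\mu\epsilon}(x+\mu\bzeta)\leq\frac{\Gamma}{\mu\epsilon}\sum_{m=1}^dS_{te_m}\Phi(x)\leq\frac{\Gamma t^2e^{dt/\mu}}{\mu\epsilon}\Tr H\leq4d\,\Gamma e^{2d^{3/2}}\mu\epsilon\Tr H.
\end{equation}
For the Jensen gap, choose $\rho=\rho(d,\Gamma)$ so large that the set $\{\|z\|>\rho\}\cup\{|[z]_1|<1/\rho\}$ has $q_d$-measure at most $1/(2\Gamma)$. As $q_d$ is rotation invariant, for each unit vector $a$ the event $\{\|\bzeta\|\leq\rho,\ |a^\top\bzeta|\geq1/\rho\}$ has probability at least $\frac12$. Taylor's formula, $\E\bzeta=0$, and~\eqref{eq:harnack} yield
\begin{equation}\label{eq:lowergap}
\E\,\Phi(x+\mu\bzeta)-\Phi(x)\geq\frac{\mu^2}2\,\E\big[e^{-d\|\bzeta\|}\bzeta^\top H\bzeta\big]\geq\frac{\mu^2e^{-d\rho}}{4\rho^2}\Tr H,
\end{equation}
where the last step applies the probability bound to each eigenvector of $H$. Comparing~\eqref{eq:upper} and~\eqref{eq:lowergap} proves (b).\hfill\qed

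\section{Proof that MSE and logistic regression networks satisfy Assumption~\ref{as:density}}\label{app:examples}
Assumptions~\ref{as:cost} and~\ref{as:noise} are standard for both models~\cite{sayed}. Let $f_{k\ell}=\|w_k-w_\ell\|_1+\frac\beta2\|w_k-w_\ell\|^2$ with $\beta\geq0$. Assumption~\ref{as:reg} holds with the quadratic terms collected in $G_0$, and with one index $j$ for each link $\{k,\ell\}$ and entry $m$:
\[
\varphi_j=p_{k\ell}|\cdot|,\qquad B_jw=[w_k-w_\ell]_m,\qquad d_j=1.
\]
Suppose that the data are independent over time, across agents, and of $\bw_0$. Condition on the past, with $\|\bw_{i-1}-w^o\|\leq r_0$. In both models, $B_j\bs_i$ equals $\bz_k-\bz_\ell$ plus a uniformly bounded constant, for independent variables $\bz_k,\bz_\ell$ defined below. It is therefore enough to bound the density of $\bz_k-\bz_\ell$ by $Ce^{-c|z|}$, uniformly in $\bw_{i-1}$. Here $C,c>0$ may change between occurrences.

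\emph{MSE network.} Agent $k$ observes $\bu_{k,i}$ and $\bu_{k,i}^\top w^o_k+\bv_k(i)$, and uses one half of the squared residual as its loss. Let $\bu_{k,i}$ and $\bv_k(i)$ be independent and zero-mean Gaussian, with covariance $R_{u,k}>0$ and variance $\sigma_{v,k}^2>0$. Then $\bz_k=\bx_k\by_k$, where
\[
\bx_k=[\bu_{k,i}]_m,\qquad\by_k=\bv_k(i)+\bu_{k,i}^\top(w^o_k-\bw_{k,i-1}).
\]
The pair $(\bx_k,\by_k)$ is zero-mean Gaussian. Its covariance has determinant at least $[R_{u,k}]_{mm}\sigma_{v,k}^2$ and eigenvalues bounded by some constant $\tau$. The density of $(\bx_k,\by_k,\bx_\ell,\by_\ell)$ is thus at most a constant times the zero-mean Gaussian density with covariance $\tau I_4$. Under the latter law, $\bx_k\by_k-\bx_\ell\by_\ell$ has characteristic function $(1+\tau^2t^2)^{-1}$, and hence density $e^{-|z|/\tau}/(2\tau)$. This gives the required bound.

\emph{Logistic regression network.} Agent $k$ uses the $\ell_2$-regularized logistic loss with labels $\bgam_k(i)=\pm1$ and features $\bh_{k,i}$. Suppose that the features have a density bounded by $Ce^{-c\|h\|^2}$, as nondegenerate Gaussians and their finite mixtures do. Suppose also that each $w^o_k$ has at least two nonzero entries. Here $\bz_k=\bx_k/(1+e^{\by_k})$, where
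\[
\bx_k=\bgam_k(i)[\bh_{k,i}]_m,\qquad\by_k=\bgam_k(i)\bh_{k,i}^\top\bw_{k,i-1}.
\]
Whatever the labels, the density of $\bgam_k(i)\bh_{k,i}$ is at most $2Ce^{-c\|h\|^2}$. For small $r_0$, the Gram matrix of $e_m$ and $\bw_{k,i-1}$ has eigenvalues bounded above and away from zero. Hence $(\bx_k,\by_k)$ has a density bounded by $Ce^{-c(x^2+y^2)}$, and the density of $\bz_k$ is at most
\[
C\int(1+e^y)\,e^{-cz^2(1+e^y)^2-cy^2}\,dy\leq Ce^{-cz^2}.
\]
The difference of two independent such variables again has a density bounded by $Ce^{-cz^2}$, which suffices.\hfill\qed

\begin{thebibliography}{99}
\bibitem{survey} R. Nassif, S. Vlaski, C. Richard, J. Chen, and A. H. Sayed, ``Multitask learning over graphs: An approach for distributed, streaming machine learning,'' \emph{IEEE Signal Process. Mag.}, vol. 37, no. 3, 2020.
\bibitem{smooth} R. Nassif, S. Vlaski, C. Richard, and A. H. Sayed, ``Learning over multitask graphs---Part I: Stability analysis,'' \emph{IEEE Open J. Signal Process.}, vol. 1, 2020.
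\bibitem{nassif16} R. Nassif, C. Richard, A. Ferrari, and A. H. Sayed, ``Proximal multitask learning over networks with sparsity-inducing coregularization,'' \emph{IEEE Trans. Signal Process.}, vol. 64, no. 23, 2016.
\bibitem{jin} D. Jin, J. Chen, C. Richard, and J. Chen, ``Online proximal learning over jointly sparse multitask networks with $\ell_{\infty,1}$ regularization,'' \emph{IEEE Trans. Signal Process.}, vol. 68, 2020.
\bibitem{hallac} D. Hallac, J. Leskovec, and S. Boyd, ``Network lasso: Clustering and optimization in large graphs,'' in \emph{Proc. ACM SIGKDD}, 2015.
\bibitem{zcan} Y. Zgheib, L. Calatroni, M. Antonini, and R. Nassif, ``A non-smooth regularization framework for learning over multitask graphs,'' arXiv:2509.17728, 2025.
\bibitem{salim} A. Salim, L. Condat, K. Mishchenko, and P. Richt\'arik, ``Dualize, split, randomize: Toward fast nonsmooth optimization algorithms,'' \emph{J. Optim. Theory Appl.}, vol. 195, 2022.
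\bibitem{smpm} L. Condat, E. Gasanov, and P. Richt\'arik, ``The stochastic multi-proximal method for nonsmooth optimization,'' arXiv:2505.12409, 2025.
\bibitem{yu} Y. Yu, ``Better approximation and faster algorithm using the proximal average,'' in \emph{Proc. NIPS}, 2013.
\bibitem{zhong} L. W. Zhong and J. T. Kwok, ``Accelerated stochastic gradient method for composite regularization,'' in \emph{Proc. AISTATS}, 2014, pp. 1086--1094.
\bibitem{lin} Y. Lin, Y. Kuang, A. Alacaoglu, and M. P. Friedlander, ``Decentralized optimization with topology-independent communication,'' arXiv:2509.14488, 2025.
\bibitem{vaidyan} K. K. Thomas Vaidyan, M. P. Friedlander, and A. Alacaoglu, ``Convergence rate of the last iterate of stochastic proximal algorithms,'' arXiv:2602.05489, 2026.
\bibitem{revuz} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer, 1999.
\bibitem{duchi} J. C. Duchi, P. L. Bartlett, and M. J. Wainwright, ``Randomized smoothing for stochastic optimization,'' \emph{SIAM J. Optim.}, vol. 22, no. 2, 2012.
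\bibitem{kushner} H. J. Kushner and G. G. Yin, \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed. Springer, 2003.
\bibitem{friedman} J. Friedman, T. Hastie, H. H\"ofling, and R. Tibshirani, ``Pathwise coordinate optimization,'' \emph{Ann. Appl. Stat.}, vol. 1, no. 2, 2007.
\bibitem{rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.
\bibitem{khaled} A. Khaled and C. Jin, ``Faster federated optimization under second-order similarity,'' in \emph{Proc. ICLR}, 2023.
\bibitem{sayed} A. H. Sayed, ``Adaptation, learning, and optimization over networks,'' \emph{Found. Trends Mach. Learn.}, vol. 7, no. 4--5, 2014.
\end{thebibliography}
\end{document}
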